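# Smooth Merit Functions and Error Tolerance of General Iteration Schemes

Claude

*Autonomous unpublished manuscript*

The convergence theorem of Argyros and Szidarovszky allows the merit function to change from step to step. With its descent condition imposed at arbitrary test points, we determine when such functions can be chosen continuous. We consider closed, locally bounded point-to-set maps on spaces with compact closed balls, and a Borel set of desirable points. Continuous merit functions exist exactly when convergence survives some sequence of positive error tolerances, and on compact subsets of $\mathbb R^n$ they can then be taken to be polynomials. For open maps, and for merit functions of the whole history, convergence alone suffices, without any stability assumption. In general it does not, even for a real analytic map of a disc.

## INTRODUCTION

Convergence proofs for algorithms defined by point-to-set maps usually rest on a merit function, which decreases along the iteration and cannot stall near an undesirable point. The method goes back to Zangwill [17] and Polak [12], and Tishyadhigama, Polak, and Klessig [14] gave it a very general form. Argyros and Szidarovszky [2] let the merit function $c_k$ depend on the step number $k$, and the iteration mapping on all earlier iterates. (Stage-dependent descent is also used by Higle and Sen [6].) We ask what the dependence on $k$ achieves: *which convergent schemes can be proved convergent with continuous functions $c_k$?*

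Assume that closed balls of the state space are compact, that the iteration mappings are closed and locally bounded, and that the set $S$ of desirable points is Borel. With merit functions as in Definition 1.3, the answer is as follows.

1. Continuous merit functions exist if and only if there are numbers $\varepsilon_k>0$ such that the scheme stays convergent when an error of size at most $\varepsilon_k$ is made in step $k$. On closed subsets of $\mathbb R^n$ they can then be chosen real analytic, and on compact subsets polynomial.
2. For a stationary single-step process this is equivalent to the existence of one upper semicontinuous merit function independent of $k$. If $S$ is closed, it is also equivalent to a simple condition on open invariant sets. A convergent real analytic map of a disc can fail these conditions.
3. If the iteration mappings are open, convergence alone implies the conditions in (1). The same is true for the general algorithmic model of [2] when $c_k$ may depend on all the iterates computed so far.

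For a continuous map of a compact metric space, one continuous function can decrease strictly only outside the generalized recurrent set of Auslander [3] (see the survey [4]). That set may be the whole space although all orbits converge to one point. The closest results to (1) are the converse Liapunov theorems of Clarke, Ledyaev, and Stern [5] and of Kellett and Teel [9], from which we take the idea that smoothness should correspond to robustness. These theorems, and time-dependent versions such as [7], concern convergence that is uniform on compact sets of initial points. The converse theorem of Subbaraman and Teel [13] needs no stability, but it certifies only that an open set is visited. Here all accumulation points are controlled, and neither stability nor uniformity is assumed.

Section 1 contains the definitions and three lemmas. In Section 2 the general theorem is proved and then applied to stationary, open, and multistep processes.

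## 1

### 1.1. *Iteration Schemes and Merit Functions*

To treat single-step and multistep processes together, we let the state space vary with the step. A *scheme* consists of nonempty metric spaces $X_k$, point-to-set mappings $F_k:X_k\to 2^{X_{k+1}}$, functions $p_k:X_k\to Y$ $(k\ge0)$, and a set $S\subseteq Y$ of desirable points. The point $p_k(x)$ is the approximation reported in state $x$. All distances are denoted by $d$, and $B(x,r)$ is a closed ball. The following conditions are assumed throughout.

(A₁) The closed balls of each $X_k$ are compact.

(A₂) Each $F_k$ has a closed graph and maps bounded sets to bounded sets.

(A₃) $Y$ is a complete separable metric space, $S$ is a Borel set, and each $p_k$ is nonexpansive.

By (A₁) and (A₂), $F_k$ maps compact sets to compact sets, and $\{x: F_k(x)\subseteq\Omega\}$ is open whenever $\Omega$ is open. A *single-step process on $X$* is a scheme in which $X_k=Y=X$ and every $p_k$ is the identity. It is *stationary* if $F_k$ does not depend on $k$.

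DEFINITION 1.1. An *iteration sequence* is a sequence $\{x_k\}_{k\ge m}$, starting at any stage $m\geq 0$, such that $x_k\in X_k$ and $x_{k+1}\in F_k(x_k)$. The scheme is *convergent* if, for every iteration sequence, all accumulation points of $\{p_k(x_k)\}$ belong to $S$.

DEFINITION 1.2. Let $\varepsilon=\{\varepsilon_k\}$ be a sequence of positive numbers. An *$\varepsilon$-sequence* is a sequence $\{x_k\}_{k\ge m}$, $x_k\in X_k$, for which there are points
$$y_k\in F_k(x_k)\qquad\text{with}\qquad d(x_{k+1},y_k)\le\varepsilon_k. \tag{1.1}$$
The scheme is *tolerant* if there is an $\varepsilon$ such that, for every $\varepsilon$-sequence, all accumulation points of $\{p_k(x_k)\}$ belong to $S$.

The same tolerances must serve for all initial points. A tolerant scheme is obviously convergent.

DEFINITION 1.3. Functions $c_k:X_k\to\mathbb R$ are called *merit functions* if they have the following properties.

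(B₁) Every $z\in Y\setminus S$ has a neighborhood $U$ such that, for some $N$, the numbers $c_k(x)$ with $k\ge N$ and $p_k(x)\in U$ are bounded below.

(B₂) If $y\in F_k(x)$, then $c_{k+1}(y)\le c_k(x)$.

(B₃) If $k_1<k_2<\cdots$, $x_i\in X_{k_i}$, $p_{k_i}(x_i)\to z\notin S$, and $c_{k_i}(x_i)\to t\in\mathbb R$, then there is an $i$ such that $c_{k_i+1}(y)<t$ for all $y\in F_{k_i}(x_i)$.

*Remark* 1. These are the conditions of [2, Theorem 1.1], with one essential difference. There the points $x_i$ of (B₃) are required to lie on one iteration sequence. In that form the condition is vacuous for a convergent process, and $c_k\equiv0$ gives a trivial converse. We admit arbitrary test points, in the manner of [14], so that the conditions involve only single steps of the algorithm.

*Remark* 2. In the presence of (B₂), condition (B₃) is equivalent to

(B₃′) For every $z\notin S$ and $t\in\mathbb R$ there are a neighborhood $U$ of $z$, a number $b>t$, and an integer $N$ such that
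$$k\ge N,\quad p_k(x)\in U,\quad c_k(x)<b,\quad y\in F_k(x)\qquad\text{imply}\qquad c_{k+1}(y)<t .$$

Clearly (B₃′) implies (B₃). If (B₃′) fails at $(z,t)$, we can choose increasing $k_i$, points $x_i$ with $p_{k_i}(x_i)\to z$, and $y_i\in F_{k_i}(x_i)$ such that $t\le c_{k_i+1}(y_i)\le c_{k_i}(x_i)<t+1/i$. This violates (B₃).

### 1.2. *Auxiliary Results*

LEMMA 1.1. *There are nonempty compact sets $C_k\subseteq X_k$ such that, if all $\varepsilon_k\le1$, every $\varepsilon$-sequence satisfies $x_k\in C_k$ for all large $k$.*

*Proof.* Fix points $o_m\in X_m$. For integers $m,j\ge0$ put $R^{m,j}_m=B(o_m,j)$, and for $k\ge m$ let $R^{m,j}_{k+1}$ be the closed $1$-neighborhood of $F_k(R^{m,j}_k)$. These sets are compact, and an $\varepsilon$-sequence that starts in $R^{m,j}_m$ has $x_k\in R^{m,j}_k$ for all $k\ge m$. Take $C_k=\bigcup_{m,j\le k}R^{m,j}_k$. ∎

Let $\alpha$ be a countable limit ordinal, and order the sequences $h=(h_1,h_2,\dots)$ of ordinals less than $\alpha$ lexicographically. Enumerate the eventually zero sequences as $q_1,q_2,\dots$, and define
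$$e(h)=\sum_{m:\ q_m\le h}2^{-m}\in[0,1]. \tag{1.2}$$

LEMMA 1.2. *The function $e$ is strictly increasing. For every real $t$ and every $n$ there is a $b>t$ such that all sequences $h$ with $t\le e(h)<b$ have the same first $n$ terms.*

*Proof.* If $h<h'$ first differ in position $j$, then $q=(h_1,\dots,h_j,h_{j+1}+1,0,0,\dots)$ satisfies $h<q<h'$. Hence $e(h)<e(h')$.

For the second assertion we may assume that $T=\{h:e(h)\ge t\}$ is nonempty. The $n$-tuples of ordinals are well ordered, so we can choose $h\in T$ whose initial $n$-tuple is least. Increase its $(n+1)$st term by one to obtain $h'$, and put $b=e(h')>t$. If $t\le e(h'')<b$, then $h''\in T$ and $h''<h'$. Therefore $h''$ has the same initial $n$-tuple as $h$. ∎

LEMMA 1.3. *Consider a countable directed graph in which every vertex $v$ has a label $p(v)\in Y$ and a nonnegative integer level, and every edge raises the level. Assume that the labels along every infinite path accumulate only in $S$. Then there is a function $\gamma$ from the vertices to $[0,1]$, strictly decreasing along edges, such that no sequence of edges $v_i\to w_i$ satisfies*
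$$p(v_i)\to z\notin S,\qquad \gamma(v_i)\to t,\qquad \gamma(w_i)\ge t\ \text{ for all } i. \tag{1.3}$$

*Proof.* If $S=Y$, take $\gamma=2^{-\text{level}}$. Otherwise we use the fact that a nonempty Borel subset of a complete separable metric space is a continuous image of $\mathbb N^{\mathbb N}$ [8, Theorem 13.7]. Let $g:\mathbb N^{\mathbb N}\to Y\setminus S$ be continuous and onto. For a finite sequence $s$ of length $n$, let $W_s$ be the open $2^{-n}$-neighborhood of $\{g(\beta):\beta\text{ extends }s\}$. Write $\beta|n$ for the first $n$ terms of $\beta$. By continuity, the sets $W_{\beta|n}$ are neighborhoods of $g(\beta)$ whose diameters tend to zero.

Write $(w,s')\prec(v,s)$ if $s'$ extends $s$ by one term and there is a vertex $u$, reachable from $v$ or equal to it, such that $p(u)\in W_{s'}$ and $u\to w$ is an edge. An infinite descending chain would give a sequence $\beta$ and an infinite path whose labels accumulate at $g(\beta)\notin S$. Hence $\prec$ is well founded, and we can define
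$$\rho_s(v)=\sup\{\rho_{s'}(w)+1:(w,s')\prec(v,s)\}.$$
There are only countably many pairs $(v,s)$, so all these ordinals are less than one countable limit ordinal $\alpha$. If $v\to w$ is an edge and $s'$ extends $s$ by one term, the definition gives
$$\rho_s(w)\le\rho_s(v),\qquad\text{and}\qquad \rho_{s'}(w)<\rho_s(v)\ \text{ if } p(v)\in W_{s'}. \tag{1.4}$$

Let $\lambda_n(v)$ be $1$ if the level of $v$ is at most $n$, and $0$ otherwise. Arrange all the functions $\rho_s$ and $\lambda_n$ in one sequence $h_1,h_2,\dots$, and put $\gamma(v)=e(h_1(v),h_2(v),\dots)$. Along an edge no $h_j$ increases and some $\lambda_n$ decreases. Thus $\gamma$ decreases strictly.

Suppose that (1.3) holds. By Lemma 1.2, for each $s$ there is an ordinal $\rho_s^*$ such that $\rho_s(v_i)=\rho_s(w_i)=\rho^*_s$ for all large $i$. Write $z=g(\beta)$. For each $n$ we have $p(v_i)\in W_{\beta|(n+1)}$ for all large $i$, so (1.4) yields $\rho^*_{\beta|(n+1)}<\rho^*_{\beta|n}$. This is an infinite decreasing sequence of ordinals, which is impossible. ∎

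*Remark.* Ordinal ranks and their lexicographic combinations are standard tools in proving termination and liveness of nondeterministic programs [1, 10, 15]. The proof borrows these ideas.

## 2

### 2.1. *The General Equivalence Theorem*

THEOREM 2.1. *Under assumptions* (A₁)–(A₃) *the following statements are equivalent.*

(a) *The scheme is tolerant.*

(b) *It has upper semicontinuous merit functions.*

(c) *It has continuous merit functions.*

(d) *There are Lipschitz functions $0\le a_k^-<a_k^+\le1$ on $X_k$ such that any functions $c_k$ with $a_k^-\le c_k\le a_k^+$ are merit functions, with strict inequality in* (B₂).

*Proof.* Obviously (d) implies (c), and (c) implies (b).

*Statement* (a) *implies* (d). Let $\varepsilon$ be as in Definition 1.2. Put $r_0=1$ and $r_{k+1}=\min\{\varepsilon_k/3,\,2^{-k-1}\}$. Let $V_k$ be a maximal $r_k$-separated subset of $X_k$. Every point of $X_k$ is within $r_k$ of a point of $V_k$, and by (A₁) every ball contains only finitely many points of $V_k$.

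For each $k$ and $v\in V_k$ introduce two vertices $v^+$ and $v^-$, of levels $2k$ and $2k+1$, both labeled $p_k(v)$. Draw the edge $v^+\to v^-$. For $w\in V_{k+1}$, draw the edge $v^-\to w^+$ if there are points $x$ and $y$ with
$$y\in F_k(x),\qquad d(x,v)\le2r_k,\qquad d(y,w)\le r_{k+1}. \tag{2.1}$$
An infinite path determines points $v_k\in V_k$ $(k\ge m)$ and pairs $(x_k,y_k)$ as in (2.1). Since $d(x_{k+1},y_k)\le3r_{k+1}\le\varepsilon_k$, the points $x_k$ form an $\varepsilon$-sequence. Since $d(p_k(x_k),p_k(v_k))\le 2r_k\to0$, the labels along the path accumulate only in $S$.

Take $\gamma$ from Lemma 1.3, and define
$$a_k^\pm(x)=\min_{v\in V_k}\Big[\gamma(v^\pm)+\max\Big\{0,\frac{d(x,v)}{r_k}-1\Big\}\Big]. \tag{2.2}$$
The bracket is at most $1$ when $d(x,v)\le r_k$, and it exceeds $1$ when $d(x,v)>2r_k$. So the minimum is attained at one of the finitely many $v$ with $d(x,v)\le2r_k$. It follows that $0\le a_k^-<a_k^+\le1$. Both functions have Lipschitz constant at most $1/r_k$.

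Let $a_k^-\le c_k\le a_k^+$ for all $k$. Condition (B₁) is clear. Given $y\in F_k(x)$, let $v$ attain the minimum in $a_k^-(x)$, and choose $w\in V_{k+1}$ with $d(y,w)\le r_{k+1}$. Then $v^-\to w^+$ is an edge, and
$$c_{k+1}(y)\le\gamma(w^+)<\gamma(v^-)\le c_k(x),\qquad d(p_k(x),p_k(v))\le2r_k. \tag{2.3}$$
This proves (B₂) with strict inequality. If (B₃) failed, there would be points $y_i\in F_{k_i}(x_i)$ with $c_{k_i+1}(y_i)\ge t$ for all $i$. The corresponding edges in (2.3) would satisfy (1.3), contrary to Lemma 1.3.

*Statement* (b) *implies* (a). An error may raise the merit value, and (B₃) gives no lower bound for the decrease that should compensate for it. We show that this difficulty arises at only countably many levels $t$, and choose the tolerances to protect these levels.

Let $U_0=Y,U_1,U_2,\dots$ be a base of open sets of $Y$. For integers $n,N\geq 0$ and rational $b$, put
$$\mu(n,b,N)=\sup\{c_{k+1}(y):\ k\ge N,\ p_k(x)\in U_n,\ c_k(x)<b,\ y\in F_k(x)\}.$$
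Let $\mu_0,\mu_1,\dots$ be a real sequence containing all the finite values of $\mu$. For real $u$ define
$$\eta_k(u)=\min\big(\{1\}\cup\{\mu_j-u:\ j\le k,\ \mu_j>u\}\big)>0 .$$

We construct numbers $\varepsilon_k\in(0,1]$ and finite families $\mathcal D_k$ of nonempty compact subsets of $X_k$. Let $C_k$ be as in Lemma 1.1, and put $\mathcal D_0=\{C_0\}$. Given $\mathcal D_k$, consider the finitely many nonempty sets of the form
$$E=F_k\big(D\cap p_k^{-1}(\overline{U_n})\big),\qquad D\in\mathcal D_k,\quad n\le k .$$
They are compact, so $c_{k+1}$ attains a maximum $u(E)$ on each of them. By upper semicontinuity we can choose $\varepsilon_k$ so small that the closed $\varepsilon_k$-neighborhood $E'$ of each $E$ satisfies
$$\max_{E'}c_{k+1}\le u(E)+2^{-k-1}\eta_k(u(E)). \tag{2.4}$$
Let $\mathcal D_{k+1}$ consist of $C_{k+1}$ and all the sets $E'$.

Suppose that $\{x_k\}$ is an $\varepsilon$-sequence and that $\{p_k(x_k)\}$ accumulates at $z\notin S$. Discarding initial terms, we may assume that it starts with $x_m\in C_m$. For each $i\geq1$ choose a basic neighborhood $U_{j_i}$ of $z$ of diameter less than $1/i$. Then choose $m\le k_1<k_2<\cdots$ with $k_i\ge j_i$ and $p_{k_i}(x_{k_i})\in U_{j_i}$. Put $n_{k_i}=j_i$, and $n_k=0$ for all other $k$. Define
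$$D_m=C_m,\qquad E_k=F_k\big(D_k\cap p_k^{-1}(\overline{U_{n_k}})\big),\qquad D_{k+1}=E_k' .$$
By (1.1) and induction, $E_k$ is nonempty and $x_k\in D_k\in\mathcal D_k$.

Write $v_k=\max_{D_k}c_k$ and $u_k=u(E_k)$. From (B₂) and (2.4),
$$u_k\le v_k,\qquad u_k\le v_{k+1}\le u_k+2^{-k-1}\eta_k(u_k). \tag{2.5}$$
Hence $v_k+2^{-k}$ is nonincreasing. It is bounded below by (B₁), because $v_{k_i}\ge c_{k_i}(x_{k_i})$. Therefore $v_k$ and $u_k$ converge to a common finite limit $t$.

Apply (B₃′) to $z$ and $t$. We may take the neighborhood to be a basic set $U_n$, and $b$ to be rational. For large $i$ we have $k_i\ge N$, $\overline{U_{j_i}}\subseteq U_n$, and $v_{k_i}<b$. Since the maximum $u_{k_i}$ is attained, it follows that
$$u_{k_i}<t\qquad\text{and}\qquad u_{k_i}\le\mu(n,b,N)\le t .$$
Letting $i\to\infty$ gives $t=\mu(n,b,N)$, so $t=\mu_j$ for some $j$.

Whenever $k\ge j$ and $u_k<t$, we have $\eta_k(u_k)\le t-u_k$, and (2.5) gives
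$$t-u_{k+1}\ge(1-2^{-k-1})(t-u_k).$$
Start from a large $k_i\ge j$ and iterate this inequality. Since $\prod_k(1-2^{-k-1})>0$, the difference $t-u_k$ stays bounded away from zero. This contradicts $u_k\to t$. ∎

COROLLARY 1. *If a tolerant scheme has closed subsets of Euclidean spaces as state spaces, then it has real analytic merit functions with values in $[0,1]$ on $X_k$ and strict inequality in* (B₂). *If these subsets are compact, the merit functions can be chosen to be polynomials.*

*Proof.* By Whitney's theorem [16], for continuous functions $g$ and $h>0$ on a Euclidean space there is a real analytic $c$ with $|c-g|<h$. Take for $g$ and $\log h$ continuous extensions of $(a_k^++a_k^-)/2$ and $\log((a_k^+-a_k^-)/2)$. In the compact case use the Weierstrass theorem. ∎

COROLLARY 2. *For given $X_k$, $F_k$, and $p_k$, there is a smallest closed set $M\subseteq Y$ such that continuous merit functions exist with $S=M$.*

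*Proof.* Let $M$ be the intersection of all closed sets for which the scheme is tolerant. Since $Y$ has a countable base, $M$ is the intersection of countably many of them, say $S_0,S_1,\dots$, with tolerances $\varepsilon^{(0)},\varepsilon^{(1)},\dots$. Put $\varepsilon_k=\min_{j\le k}\varepsilon_k^{(j)}$. For each $j$, every $\varepsilon$-sequence has a tail that is an $\varepsilon^{(j)}$-sequence. So the scheme is tolerant for $M$, and Theorem 2.1 applies. ∎

### 2.2. *Stationary Single-Step Methods*

Consider the process $x_{k+1}\in F(x_k)$ on $X$. A set $\Omega$ is called *invariant* if $F(\Omega)\subseteq\Omega$. The next theorem shows that a sequence of continuous merit functions has exactly the power of one upper semicontinuous function.

THEOREM 2.2. *For a stationary single-step process satisfying* (A₁)–(A₃), *statements* (a)–(d) *are equivalent to*

(e) *There is an upper semicontinuous function $c$ such that $c_k=c$ $(k\geq0)$ are merit functions.*

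*If $S$ is closed, they are also equivalent to*

(f) *For every nonempty compact set $Z\subseteq X\setminus S$ there are a point $z\in Z$ and an open invariant set $\Omega$ such that $F(z)\subseteq\Omega$ and $\Omega\cap Z=\emptyset$.*

*Proof.* Statement (e) is a special case of (b).

*Statement* (d) *implies* (e). Take continuous merit functions $c_k$ with values in $[0,1]$ and strict inequality in (B₂), and put $c=\inf_kc_k$. This function is bounded and upper semicontinuous. If $y\in F(x)$, then $c(y)\le c_{k+1}(y)\le c_k(x)$ for every $k$, so $c(y)\le c(x)$.

Suppose that $c$ violates (B₃). Then there are $x_i\to z\notin S$ and $y_i\in F(x_i)$ with $c(x_i)\to t$ and $c(y_i)\ge t$. Choose $k_i$ such that $c_{k_i}(x_i)\to t$. We have $c_{k_i+1}(y_i)\ge t$ for all $i$. If $\{k_i\}$ is unbounded, a subsequence contradicts (B₃) for the functions $c_k$. Otherwise pass to a subsequence on which $k_i=k$ is constant and $y_i\to y\in F(z)$. Then $c_{k+1}(y)\ge t=c_k(z)$, contrary to the strict decrease.

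*Statement* (e) *implies* (f). By (B₁) and compactness, $t=\inf_Zc$ is finite. Choose a convergent sequence $x_i\in Z$ with $c(x_i)\to t$. The set $\Omega=\{c<t\}$ is open, invariant, and disjoint from $Z$. By (B₃) it contains $F(x_i)$ for some $i$.

*Statement* (f) *implies* (e) *when $S$ is closed.* Fix a compact set $K\subseteq X\setminus S$. We define compact sets $Z_\xi$ by transfinite recursion, starting from $Z_0=K$ and taking intersections at limit ordinals. Given $Z_\xi$, let $\Omega_\xi$ be the union of all open invariant sets disjoint from it, and put
$$Z_{\xi+1}=\{z\in Z_\xi:\ F(z)\not\subseteq\Omega_\xi\}.$$
By (f), the sets $Z_\xi$ decrease strictly until they are empty. Since $X$ has a countable base, this happens at a countable ordinal, and there $\Omega_\xi=X$.

Put $\rho(x)=\min\{\xi:x\in\Omega_\xi\}$. The sets $\Omega_\xi$ are open, invariant, and increasing. Hence $\rho\le\rho(x)$ both near $x$ and on $F(x)$. Every $x\in K$ lies in some $Z_\xi\setminus Z_{\xi+1}$, and then
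$$\rho(y)\le\xi<\rho(x)\qquad\text{for all } y\in F(x). \tag{2.6}$$

Now take compact sets $K_1,K_2,\ldots\subseteq X\setminus S$ whose interiors cover $X\setminus S$, and let $\rho_1,\rho_2,\dots$ be the corresponding functions. Choose a countable limit ordinal $\alpha$ above all their values, and put
$$h(x)=(\rho_1(x),\rho_2(x),\dots),\qquad c(x)=e(h(x)).$$
Conditions (B₁) and (B₂) are clear. The inequality $h(x)<q_m$ is decided by finitely many terms, none of which is larger at points near $x$. So each set $\{x:q_m\le h(x)\}$ is closed, and $c$ is upper semicontinuous by (1.2).

Finally, suppose that $x_i\to z\in\operatorname{int}K_n$, $c(x_i)\to t$, $y_i\in F(x_i)$, and $c(y_i)\ge t$ for all $i$. Lemma 1.2 gives $\rho_n(x_i)=\rho_n(y_i)$ for large $i$, contrary to (2.6). This proves (B₃). ∎

Convergence does not imply these conditions, even when $X$ is compact and convex and $S$ is a single point.

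EXAMPLE 2.1. Let $X=\{z\in\mathbb C:\operatorname{Im}z\ge0\}\cup\{\infty\}$, identified with the closed unit disc by the Cayley transform. Let $S=\{\infty\}$ and
$$f(z)=z+1+|z|^{-2},\qquad f(0)=f(\infty)=\infty .$$
This map is real analytic, since $1/f=|z|^2/(1+(z+1)|z|^2)$ near $0$, and $1/f=w/(1+w+w|w|^2)$ near $\infty$, where $w=1/z$. Each step either ends at $\infty$ or increases the real part by more than $1$. Thus every iteration sequence converges to $\infty$.

Since $f$ maps the negative real axis onto $\mathbb R$, there are real points $z_0=0,z_1,z_2,\dots$ with $f(z_{n+1})=z_n$ and $z_{n+1}<z_n-1$. They converge to $\infty$ in $X$. An open invariant set containing $f(0)=\infty$ therefore contains some $z_n$, and hence contains $0$. So (f) fails for $Z=\{0\}$, and the process has no upper semicontinuous merit functions, however they depend on $k$.

### 2.3. *Methods with Open Iteration Mappings*

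A mapping $F_k$ is called *open* if $F_k(U)$ is open in $X_{k+1}$ whenever $U$ is open in $X_k$. For such mappings the obstruction of Example 2.1 cannot occur.

THEOREM 2.3. *Assume* (A₁)–(A₃), *and let every $F_k$ be open. Then the scheme is convergent if and only if statements* (a)–(d) *hold.*

*Proof.* We have to show that a convergent scheme is tolerant. With $C_k$ from Lemma 1.1, the set $\Gamma_k=\{(x,y):x\in C_k,\ y\in F_k(x)\}$ is compact.

For every $r>0$ there is an $s>0$ such that $B(y,s)\subseteq F_k(B(x,r))$ for all $(x,y)\in\Gamma_k$. Otherwise there are $(x_i,y_i)\to(x,y)$ in $\Gamma_k$ and points $y_i'\to y$ with $y_i'\notin F_k(B(x_i,r))$. But for large $i$ the last set contains the image of the open ball of radius $r/2$ about $x$, and this image is a neighborhood of $y$.

We can therefore choose $s_0=1$ and $0<s_{k+1}\le s_k/2$ such that
$$B(y,2s_{k+1})\subseteq F_k(B(x,s_k))\qquad\text{for all }(x,y)\in\Gamma_k .$$
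Put $\varepsilon_k=s_{k+1}$, and let $\{x_k\}$ be an $\varepsilon$-sequence. For some $m$ we have $x_k\in C_k$ for all $k\ge m$, and then
$$B(x_{k+1},s_{k+1})\subseteq F_k(B(x_k,s_k))\qquad(k\ge m).$$
Choosing preimages backwards, we obtain exact finite iteration sequences of every length that start at stage $m$ and run through these balls. The balls are compact and the graphs are closed, so a diagonal argument gives an infinite iteration sequence $\{\bar x_k\}_{k\geq m}$ with $d(\bar x_k,x_k)\le s_k\to0$. Hence $\{p_k(x_k)\}$ has the same accumulation points as $\{p_k(\bar x_k)\}$, and these lie in $S$. ∎

*Remark* 1. The last step is the usual covering argument of shadowing theory (see [11]). No hyperbolicity is needed here, because the tolerances may decrease as fast as we please.

*Remark* 2. For open mappings, the set $M$ of Corollary 2 is the closure of the set of all accumulation points of the sequences $\{p_k(x_k)\}$, where $\{x_k\}$ is an iteration sequence.

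*Remark* 3. Suppose that $B(y,\kappa r)\subseteq F_k(B(x,r))$ for all $k$, $y\in F_k(x)$, and $r\le1$, with a constant $0<\kappa\le1$. Then we may take $\varepsilon_k=(\kappa/2)^{k+1}$, and the merit functions (2.2) have Lipschitz constants at most $3(2/\kappa)^k$.

As a special case we obtain a converse Liapunov theorem for global attractivity without stability.

COROLLARY 3. *Let $f_k:\mathbb R^n\to\mathbb R^n$ be continuous open maps. All sequences $x_{k+1}=f_k(x_k)$, from all starting stages, converge to $0$ if and only if there are real analytic functions $c_k:\mathbb R^n\to[0,1]$ with the following properties.*

(C₁) *$c_{k+1}(f_k(x))<c_k(x)$ for all $k$ and $x$.*

(C₂) *For all $r>0$ and $t\in\mathbb R$ there are $b>t$ and $N$ such that $k\ge N$, $\|x\|\ge r$, and $c_k(x)<b$ imply $c_{k+1}(f_k(x))<t$.*

*Proof.* Take $Y=[0,1]$, $S=\{0\}$, and $p_k(x)=\min\{1,\|x\|\}$. Convergence of this scheme means that $x_k\to0$ for all iteration sequences. Since the intervals $[r,1]$ are compact, (B₃′) is equivalent to (C₂). Apply Theorem 2.3 and Corollary 1. ∎

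The next two examples show that Theorem 2.3 needs both the dependence on $k$ and the weak form of descent in (B₃).

EXAMPLE 2.2. On the disc $X$ of Example 2.1 consider the homeomorphism $f(z)=z+1$. Every orbit tends to $\infty$ in both time directions. So a continuous function $c$ with $c\circ f\le c$ is constant, and it is not a merit function for any $S\ne X$. Nevertheless, by Theorem 2.3 and Corollary 1, there are polynomial merit functions $c_k$ on the disc for $S=\{\infty\}$.

EXAMPLE 2.3. Let $X\subseteq\{0,1\}^{\mathbb Z}$ consist of the sequences in which the distance between any two ones is at least the total number of ones. A violation of this rule involves finitely many coordinates, so $X$ is compact. The left shift $f$ is a homeomorphism of $X$. Every element has finitely many ones, so every orbit converges to the zero sequence. Let $S$ consist of that sequence. By Theorem 2.3, continuous merit functions exist.

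Suppose that continuous functions $c_k$ satisfy (B₁), (B₂), and a uniform descent condition of Polak's type [12]: for every $z\notin S$ there are $\delta>0$ and $N$ such that $c_{k+1}(f(x))\le c_k(x)-\delta$ for all $k\ge N$ and all $x$ in a fixed neighborhood of $z$. On the compact set $K=\{x:x(0)=1\}$ we can use one $\delta$, one $N$, and one lower bound $b_0$ in (B₁). An orbit starting at stage $0$ then visits $K$ at most $1+(\max c_0-b_0)/\delta$ times after stage $N$. But $X$ contains sequences with arbitrarily many ones to the right of position $N$. Hence no such functions exist.

### 2.4. *Multistep Methods and the General Algorithmic Model*

In this section the stages are numbered from $l-1$. Consider first the $l$-step process
$$x_{k+1}=f_k(x_{k-l+1},\dots,x_k) \tag{2.7}$$
in $\mathbb R^n$. We regard it as a scheme whose state is the vector of the last $l$ iterates, with $p_k$ the last component.

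THEOREM 2.4. *Let $S\subseteq\mathbb R^n$ be a Borel set, and let each $f_k$ be continuous, and injective in its first argument. Then process* (2.7) *is convergent, from all starting stages, if and only if it has real analytic merit functions $c_k(x_{k-l+1},\dots,x_k)$.*

*Proof.* The map $(z_1,\dots,z_l)\mapsto(z_2,\dots,z_l,f_k(z_1,\dots,z_l))$ is continuous and injective on $\mathbb R^{nl}$. By invariance of domain it is open. Apply Theorem 2.3 and Corollary 1. ∎

*Remark.* The theorem covers every momentum method $x_{k+1}=g_k(x_k)+\beta_k(x_k-x_{k-1})$ with continuous $g_k$ and $\beta_k\ne0$.

Consider finally the general algorithmic model of [2],
$$x_{k+1}\in f_k(x_0,x_1,\dots,x_k)\qquad(k\ge l-1), \tag{2.8}$$
where $x_0,\dots,x_{l-1}\in X$ are arbitrary and the values of $f_k$ are nonempty. The sets of admissible histories are
$$H_{l-1}=X^l,\qquad H_{k+1}=\{(h,y):h\in H_k,\ y\in f_k(h)\},$$
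with the maximum metric. Put $Y=X$ and $F_k(h)=\{h\}\times f_k(h)$, and let $p_k(h)$ be the last component of $h$. Merit functions of this scheme are called *merit functions of the history*. Note that (B₃) now compares histories taken from different runs of the algorithm.

THEOREM 2.5. *Let the closed balls of $X$ be compact, let $S$ be a Borel set, and let each $f_k$ have a closed graph and map bounded sets to bounded sets. Then all accumulation points of all sequences* (2.8) *belong to $S$ if and only if there are continuous merit functions of the history. If $X$ is a closed subset of $\mathbb R^n$, they can be chosen real analytic, and if it is also compact, they can be chosen to be polynomials.*

*Proof.* By induction $H_k$ is closed in $X^{k+1}$, and (A₁)–(A₃) follow. An iteration sequence of the scheme, whatever its starting stage, consists of the successive histories of one sequence (2.8). So the scheme is convergent exactly when the model is.

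If $U$ is open in $H_k$, then $F_k(U)$ is the preimage of $U$ under the continuous map $H_{k+1}\to H_k$ that deletes the last component. Hence $F_k$ is open. Apply Theorem 2.3 and Corollary 1. ∎

*Remark.* The whole history cannot be replaced by a moving window, even one of unbounded length. Let $m_k\le k$ be nondecreasing with $m_k\to\infty$. For the map of Example 2.1, take the orbit segments $(x_{m_k},\dots,x_k)$ as states. An arbitrarily small error changes the state $(\infty,\dots,\infty)$ into a segment of the orbit $z_n,z_{n-1},\dots$ with $n$ large. The exact process then passes through $0$ and, since $m_k\to\infty$, returns to the state $(\infty,\dots,\infty)$. This can be repeated forever, so the scheme is not tolerant. By Theorem 2.1 it has no continuous merit functions $c_k(x_{m_k},\dots,x_k)$.
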